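# The oracle complexity of smooth convex optimization in every dimension: sharp bounds for deterministic and randomized tensor methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained minimization of a convex function of $n$ variables that has a minimizer within distance $R$ of the starting point. Its derivatives of orders $r=0,\dots,p$ have Lipschitz constants $M_r$, some of which may be infinite, in an $\ell_q$ norm with $1<q<\infty$. The oracle returns these derivatives exactly. We determine the number of calls needed for accuracy $\varepsilon$, up to a factor depending only on $p$ and $q$, for all values of the other parameters. It is $1+n\ln(1+\kappa/n)$, where in the Euclidean case $\kappa=\min_r(M_rR^{r+1}/\varepsilon)^{2/(3r+1)}$. The answer is the same for deterministic and randomized methods, and no local oracle improves it. In particular, the rate of optimal tensor methods cannot be beaten by randomization once the dimension is proportional to the number of calls. In the Euclidean case we also determine the complexity of $\mu$-strongly convex problems for all $n$ and all $\varepsilon\le\mu R^2$. One consequence is that, for condition number $Q\ge2$, the lower bound $\Omega(\sqrt Q\ln(\mu R^2/\varepsilon))$ holds for randomized methods already in dimension $\lceil\sqrt Q\rceil$. Only oracle calls are counted, not arithmetic operations.

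## 1. Introduction

Consider the problem
$$f(x)\to\min_{x\in\mathbb R^n},\tag{1}$$
where $f$ is convex and $p$ times continuously differentiable, $p\ge1$. The space carries the norm $\|\cdot\|=\|\cdot\|_q$ with $1<q<\infty$; the main case is $q=2$. Gradients are measured in the dual norm $\|\cdot\|_*=\|\cdot\|_{q'}$, where $1/q+1/q'=1$. The tensor $\nabla^rf(x)$ has the norm of an $r$-linear form. We assume that
$$\|\nabla^rf(x)-\nabla^rf(y)\|\le M_r\|x-y\|,\qquad x,y\in\mathbb R^n,\quad r=0,\dots,p.\tag{2}$$
Here $M_r\in(0,\infty]$. An infinite value imposes no condition, and at least one $M_r$ is finite. We also assume that the minimum $f_*$ is attained at a point $x_*$ with $\|x_*\|\le R$.

These functions form the class $\mathcal F$. For $q=2$, $M_0=\infty$ and $\mu>0$, let $\mathcal F_\mu$ consist of those $f\in\mathcal F$ for which $f-\frac\mu2\|\cdot\|^2$ is convex.

A method knows $\varepsilon$ and the parameters of the class. It calls the oracle sequentially, at arbitrary points $x\in\mathbb R^n$, and receives $\nabla^rf(x)$ for $r\le p$. It *succeeds* if some query point satisfies $f(x)-f_*\le\varepsilon$, so the output counts as a call. The *complexity* of a class is the least number of calls with which some method succeeds on every function of the class. A randomized method must succeed on each function with probability at least $1/2$.

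Our lower bounds hold for the stronger *local oracle*. It returns the germ of $f$ at $x$, that is, the class of functions that agree with $f$ in some neighborhood of $x$.

The aim of this paper is to find the complexities of $\mathcal F$ and $\mathcal F_\mu$ with no restriction on the dimension and no logarithmic gaps. Throughout, $C$ and $c$ denote positive constants that depend only on $p$ and $q$ and may change from line to line. The same convention applies to $\Theta(\cdot)$.

## 2. Formulation of the results

Put $\bar q=\max\{q,2\}$ and
$$a_r=r+\frac{r+1}{\bar q},\qquad \kappa=\min_{0\le r\le p}\left(\frac{M_rR^{r+1}}{\varepsilon}\right)^{1/a_r}.$$
For $q=2$ we have $a_r=(3r+1)/2$. For this case [Gasnikov et al., 2018] proposed the estimate
$$O\big(\min\{\,n\ln(\Delta f/\varepsilon),\ \kappa\,\}\big),\tag{3}$$
where $\Delta f$ is the initial error, and described it as unimprovable. The first term comes from cutting-plane methods. For the second, that paper combined the scheme of [Monteiro, Svaiter, 2013] with the tensor step of [Nesterov, 2021]. The logarithmic cost of the line search was removed in [Kovalev, Gasnikov, 2022; Carmon et al., 2022].

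The known lower bounds support (3) only in part.

- For deterministic methods, the term $\kappa$ is known to be necessary when the dimension is a sufficiently large multiple of the number of calls [Nemirovski, Yudin, 1983; Arjevani et al., 2019].
- For randomized methods on nonsmooth problems, sharp bounds in the large-scale and small-scale regimes are proved in [Braun et al., 2017]. For randomized gradient methods on quadratics, linear dimension suffices up to logarithmic factors [Braverman et al., 2020].
- For randomized methods of order $p\ge2$, the bound of [Agarwal, Hazan, 2018] was improved in [Garg et al., 2021] to the right exponent, with a logarithmic loss. Other $\ell_q$ norms are treated in [Contreras et al., 2025]. These constructions need a dimension that is a higher power of the number of calls.

This left room for randomized tensor methods to be faster by a power of $1/\varepsilon$ in moderate dimension. The first theorem excludes that and gives the sharp form of (3).

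**Theorem 1.** *Let $p\ge1$, $1<q<\infty$, and*
$$\mathcal N=1+n\ln\left(1+\frac\kappa n\right).\tag{4}$$

*(a) Some deterministic method succeeds on every $f\in\mathcal F$ within $C\mathcal N$ calls.*

*(b) For every randomized method that makes $N\ge1$ calls to the local oracle, there is $f\in\mathcal F$ on which it succeeds with probability at most $\exp(CN-c\mathcal N)$.*

*Hence the deterministic and randomized complexities of $\mathcal F$ are both $\Theta(\mathcal N)$.*

In the strongly convex case the difficulty depends on the current distance $\rho$ to the solution. Put $L_1=M_1-\mu$, $L_r=M_r$ for $r\ge2$, and
$$K(\rho)=\min_{1\le r\le p}\left(\frac{L_r\rho^{r-1}}{\mu}\right)^{2/(3r+1)},\qquad \nu(\rho)=\min\{n,K(\rho)\}.$$

**Theorem 2.** *Let $q=2$, $M_0=\infty$, $\mu<M_1\le\infty$ and $0<\varepsilon\le\mu R^2$. Then all assertions of Theorem 1 hold for the class $\mathcal F_\mu$, with $\mathcal N$ replaced by*
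$$\mathcal N_\mu=1+n\ln\left(1+\frac{K(R)}n\right)+\int_{\sqrt{\varepsilon/\mu}}^{R}\frac{d\rho}{\rho\,\ln\big(1+1/\nu(\rho)\big)}.\tag{5}$$

The integral describes a process in which each call divides the distance by $1+1/\nu(\rho)$. It covers the cutting-plane regime $K\ge n$, the accelerated regime $1\le K\le n$, and the superlinear regime $K\le1$.

For $p=1$ the function $K$ is constant, which gives the following.

**Corollary.** *Let $q=2$, $p=1$, $Q=M_1/\mu\ge2$ and $\varepsilon\le\mu R^2$. The deterministic and randomized complexities of $\mathcal F_\mu$ are*
$$\Theta\left(n\ln\Big(1+\frac{\sqrt Q}n\Big)+\min\{n,\sqrt Q\}\,\ln\frac{\mu R^2}{\varepsilon}\right).$$

## 3. Scheme of the optimal method

The method is built on an alternative: one tensor step either decreases $f$ noticeably or separates a trial point from $x_*$ with a margin. We first describe the subroutine that proposes the trial points.

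In the *localization game* with margin $\delta$, a player names points $z^1,z^2,\dots$. After naming $z^t$, the player receives a vector $g^t$ with
$$\|g^t\|_*=1,\qquad\langle g^t,z^t-x_*\rangle\ge\delta.\tag{6}$$
The point $x_*$ is unknown and satisfies $\|x_*\|\le R$.

**Proposition 1.** *Let $H=(R/\delta)^{\bar q}$. There is a deterministic strategy under which (6) can hold for at most $Cn\ln(1+H/n)$ rounds.*

The strategy is mirror descent if $H\le n$ and the center-of-gravity method otherwise. The proof is in Section 5.

Fix an index $r$ that attains the minimum in the definition of $\kappa$.

---

**Algorithm 1.** Descent or cut

**Input:** a point $y$, an accuracy $\eta>0$, a parameter $\tau\in(0,1]$.

Define $\lambda$ by $4M_r\lambda^{r+1}=\tau\eta$. Call the oracle at $y$, and start the strategy of Proposition 1 with $\delta=\lambda/\tau$. Repeat:

1. Let $z$ be the current point of the strategy. Call the oracle at $x=y+\tau(z-y)$.
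2. Let $P$ be the Taylor polynomial of $f$ of order $r$ at $x$. Find a minimizer $w$ of $P$ on the ball $\|w-x\|\le\lambda$.
3. Call the oracle at $w$ and put $g=\nabla f(w)$. Stop if $g=0$.
4. If $\tau<1$ and $f(w)\le f(y)-\tau\eta/2$, set $y:=w$ (*descent*). Otherwise pass $g/\|g\|_*$ to the strategy (*cut*).

---

**Proposition 2.** *Write $M_rR^{r+1}/\eta=h^{a_r}$, and let $1/h\le\tau\le1$. If $\tau<1$, assume that initially $f(y)-f_*\le\Delta$. Then Algorithm 1 queries an $\eta$-solution within*
$$1+\frac{2\Delta}{\tau\eta}+Cn\ln\left(1+(4\tau h)^{\bar q}\,\frac hn\right)$$
*iterations. For $\tau=1$ the middle term is omitted.*

*Proof.* Suppose that no point queried so far is an $\eta$-solution. There are at most $2\Delta/(\tau\eta)$ descents, and none if $\tau=1$. We check that every cut satisfies (6).

The first-order optimality condition at $w$ gives $\langle\nabla P(w),w-x\rangle=-\lambda\|\nabla P(w)\|_*$. By (2), $\|g-\nabla P(w)\|_*\le M_r\lambda^r$; this is also true for $r=0$. Therefore
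$$\langle g,w-x\rangle\le-\lambda\|g\|_*+2M_r\lambda^{r+1}=-\lambda\|g\|_*+\tau\eta/2.\tag{7}$$

Put $u=y+\tau(x_*-y)$. At a cut we have $f(u)<f(w)-\tau\eta/2$. For $\tau<1$ this follows from $f(u)<f(y)-\tau\eta$ and the failed descent test. For $\tau=1$ it follows from $f(u)=f_*<f(w)-\eta$. By convexity, $\langle g,u-w\rangle<-\tau\eta/2$. Adding (7), we obtain
$$\tau\langle g,x_*-z\rangle=\langle g,u-x\rangle<-\lambda\|g\|_*,$$
which gives (6). Finally,
$$H=\left(4\tau^rh^{a_r}\right)^{\bar q/(r+1)}=\big(4(\tau h)^r\big)^{\bar q/(r+1)}h\le(4\tau h)^{\bar q}h,$$
and Proposition 1 bounds the number of cuts. ∎

The complete method runs Algorithm 1 several times. Each run lasts for the number of iterations in Proposition 2. The first starts from the origin, and the others from the best point found so far. The parameters are given in Section 5.

## 4. Discussion of the results

**Comparison with (3).** Suppose that $\ln(\Delta f/\varepsilon)$ has order $\ln\kappa$, as it does in the worst case when $M_1$ is the only finite constant. Then (3) has the right order for $\kappa\le n$ and for $\kappa\ge n^2$, but not everywhere in between. At $\kappa=n\ln n$ it gives $n\ln n$, while the complexity is $\Theta(n\ln\ln n)$.

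**Strongly convex problems.** The classical lower bound that is valid in fixed dimension for arbitrarily small $\varepsilon$ [Nemirovski, Yudin, 1983, Ch. 7] loses a factor $\ln\min\{n,\sqrt Q\}$. The Corollary has no such loss and covers randomized methods.

For higher orders, Theorem 2 sharpens the large-dimension bounds of [Arjevani et al., 2019; Kornowski, Shamir, 2020]. For example, let $p=2$, $Q\ge2$, $n\ge\sqrt Q$, $M_2R/\mu\ge2Q^{7/4}$ and $\varepsilon\le\mu^3/(16M_2^2)$. Evaluating (5) gives
$$\Theta\left(\sqrt Q\,\ln\frac{M_2R}{\mu Q^{7/4}}+\ln\ln\frac{\mu^3}{M_2^2\varepsilon}\right).$$
So a logarithmic factor must accompany $\sqrt Q$ in the restart estimate of [Gasnikov et al., 2018], whatever method is used.

**Origin of the constructions.** The usual randomized lower bounds hide a sequence of random directions. They need a large dimension so that every query is almost orthogonal to the directions not yet found.

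Here the directions are public and only signs are hidden, as in the nonsmooth bounds of [Nemirovski, Yudin, 1983; Braun et al., 2017]. Nested copies of an instance also appear in those works, and the second uses random perturbations to break ties. The new difficulty is that a smooth maximum reveals every piece that is close to being maximal. We use hidden offsets spread over a range much wider than the smoothing window. Lemma 2 shows that a query then reveals only a bounded amount of information about the signs, even if the method tries to create ties.

Local smoothing of a maximum goes back to [Guzmán, Nemirovski, 2015]. Higher-order versions based on convolution appear in [Agarwal, Hazan, 2018; Garg et al., 2021; Loginov et al., 2026]. Lemma 1 uses a different formula, whose derivative bounds do not depend on the dimension in any fixed $\ell_q$ with $q<\infty$.

Algorithm 1 is related to accelerated level methods [Lan, 2015] and to acceleration with a ball oracle [Carmon et al., 2020]. The volume estimate in Proposition 1 follows [Gluskin, 1989].

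**Limitations and open questions.** Algorithm 1 uses exact centers of gravity and exact minimizers of Taylor polynomials, and we make no claim about its running time. We do not track the dependence of the constants on $p$ and $q$. The norms $\ell_1$ and $\ell_\infty$, oracles of order lower than $p$, and parallel or quantum queries are not covered.

## 5. Proof of Theorem 1

### The upper bound

*Proof of Proposition 1.* Let $H\le n$. Put $b=\min\{q',2\}$, the exponent conjugate to $\bar q$, and $\Psi(v)=\|v\|_*^b/b$. The uniform smoothness of $\ell_{q'}$ (see [Ball et al., 1994]) gives
$$\Psi(v+e)\le\Psi(v)+\langle e,\nabla\Psi(v)\rangle+C\|e\|_*^b.$$
Take $v^1=0$, $z^t=\nabla\Psi(v^t)$ and $v^{t+1}=v^t-\alpha g^t$, where $C\alpha^{b-1}=\delta/2$. By (6), the quantity $\Psi(v^t)-\langle v^t,x_*\rangle$ decreases in each round by at least $\alpha\delta/2=c\delta^{\bar q}$. It starts at zero, and by Young's inequality it is at least $-R^{\bar q}/\bar q$. So there are at most $CH\le Cn\ln(1+H/n)$ rounds.

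Let $H>n$. Let $Z_1$ be the ball of radius $2R$ about the origin, let $z^t$ be the center of gravity of $Z_t$, and put
$$Z_{t+1}=\{x\in Z_t:\langle g^t,x-z^t\rangle\le0\}.$$
A half-space bounded by a hyperplane through the center of gravity contains at most a fraction $1-1/e$ of the volume [Grünbaum, 1960]. The unit ball of $\ell_q$ has volume at most $(Cn^{-1/q})^n$. Hence after $N$ rounds
$$\operatorname{vol}Z_{N+1}\le(1-1/e)^N(CRn^{-1/q})^n.$$

Put $\sigma=\delta n^{1/\bar q-1/q}$. Then $\sigma n^{1/q}<R$ and $\sigma\|g^t\|_2\le\delta$. By (6), $Z_{N+1}$ contains $x_*+W$, where
$$W=\{e:\ \|e\|_\infty\le\sigma,\ |\langle g^t,e\rangle|\le\delta\text{ for }t\le N\}.$$
The set $W$ is an intersection of $N+n$ symmetric slabs. Each has measure at least $0.95$ under the centered Gaussian law with covariance $(\sigma/2)^2I$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [Šidák, 1967]. The density is at most $\sigma^{-n}$, so $\operatorname{vol}W\ge0.95^{N+n}\sigma^n$.

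Comparing the two volumes gives $1.5^N\le\big(C(H/n)^{1/\bar q}\big)^n$, as required. ∎

*Proof of Theorem 1(a).* For $j=0,1,\dots$, run Algorithm 1 with
$$\eta=M_rR^{r+1}2^{-ja_r},\qquad\tau=2^{-j}.$$
Stop after the first run with $2^j\ge\min\{n,\kappa\}$. In run $j$ we have $h=2^j$, and for $j\ge1$ we may take $\Delta/\eta=2^{a_r}$. So run $j$ costs at most $C2^j$ calls. The total is at most $C(1+\min\{n,\kappa\})\le C\mathcal N$.

If $2^j\ge\kappa$, we have an $\varepsilon$-solution. Otherwise $n\le2^j<\kappa$, and the error is at most $\Delta=\varepsilon(\kappa/n)^{a_r}$. Make one more run, with
$$\eta=\varepsilon,\qquad\tau=\min\{1,(\kappa/n)^{a_r}/n\}.$$
Now $h=\kappa$ and $1\le\tau h\le(\kappa/n)^{a_r+1}$. The middle term in Proposition 2 is absent or equals $2n$. The last term is at most $Cn\ln(1+\kappa/n)$. ∎

### A local smooth maximum

Fix the integer $m=\lceil\max\{p+2,q,q'\}\rceil$. For $y\in\mathbb R^d$, with $d$ arbitrary, put
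$$S(y)=-\ln\int_{\mathbb R}e^{-t}\Big(1-\sum_{i=1}^d(y_i-t)_+^m\Big)_+^m\,dt.$$
In Lemmas 1–3, norms of derivatives are those induced by $\ell_m$.

**Lemma 1.** *The function $S$ is convex and of class $C^{p+1}$, and*
$$\max_iy_i-1\le S(y)\le\max_iy_i,\qquad\|\nabla^jS\|\le C\quad(1\le j\le p+1).$$
*In a neighborhood of any point $y$, the function $S$ is unchanged if all indices with $y_i\le\max_ly_l-2$ are deleted from the sum.*

*Proof.* The function $G(y,t)=\sum_i(y_i-t)_+^m$ is jointly convex, so the integrand is jointly log-concave. Marginals of log-concave functions are log-concave [Prékopa, 1973]. Hence $S$ is convex.

Let $\bar y=\max_iy_i$ and let $Z(y)$ denote the integral. The integrand vanishes for $t\le\bar y-1$, equals $e^{-t}$ for $t\ge\bar y$, and never exceeds $e^{-t}$. Thus $e^{-\bar y}\le Z\le e^{1-\bar y}$.

Where $G\le1$, Hölder's inequality gives, for $1\le j\le p+1$,
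$$|\nabla_y^jG[e_1,\dots,e_j]|\le m^j\sum_i(y_i-t)_+^{m-j}\prod_{l=1}^j|e_{l,i}|\le m^j\prod_{l=1}^j\|e_l\|_m.$$
The function $(1-G)_+^m$ is of class $C^{p+1}$, and its derivatives of these orders vanish where $G\ge1$. Differentiating under the integral sign, we get $\|\nabla^jZ\|\le Ce^{-\bar y}\le CZ$. The chain rule now bounds the derivatives of $S=-\ln Z$.

Finally, let $\|y'-y\|_\infty<1/2$. A deleted index satisfies $y'_i\le\max_ly'_l-1$. Its term vanishes for $t>\max_ly'_l-1$, and for smaller $t$ the integrand is zero with or without it. ∎

### One stage

Fix $k\ge1$. A *label* is a pair $(s,b)\in\{-1,1\}\times\{1,\dots,k\}$. Give each coordinate $i\le k$ an independent uniform label $\omega_i=(s_i,b_i)$, and write $s=(s_1,\dots,s_k)$. For $u\in\mathbb R^k$ define
$$\psi_\omega(u)=\frac1{16k}\,S\Big(\big(\pm16k(u_i-s_i)-b_i\big)_{i\le k,\ \pm}\Big),$$
where $S$ has $2k$ arguments. By Lemma 1, $\psi_\omega$ is convex and
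$$\|u-s\|_\infty-\tfrac18\le\psi_\omega(u)\le\|u-s\|_\infty,\qquad\|\nabla^{r+1}\psi_\omega\|\le Ck^r\quad(0\le r\le p).\tag{8}$$

**Lemma 2.** *Suppose a deterministic procedure makes $t\ge0$ calls to the local oracle of $\psi_\omega$ and then guesses $s$. The guess is correct with probability at most $2^{-k/5}5^t$.*

*Proof.* We simulate the oracle by questions of the form "is $\omega_i=(\sigma,b)$?". Call the triple $(i,\sigma,b)$ *true* if the answer is yes.

For a query $u$, give this triple the score $16k|u_i-\sigma|-b$. Go through the $2k^2$ triples in nonincreasing order of score, with a fixed rule for ties. Ask about each triple unless the answer follows from earlier answers, including those obtained for earlier queries. Let $Y$ be the score of the first true triple met. Continue through the remaining triples with score greater than $Y-2$, and then stop.

The number $Y$ is the largest argument of $S$ in $\psi_\omega(u)$. By the last assertion of Lemma 1, the answers determine the germ of $\psi_\omega$ at $u$. Let $A$ be the total number of questions asked in simulating all $t$ calls.

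*Few questions are asked.* Given the earlier answers, the labels are independent, and each is uniform on its remaining possibilities. Every question asked therefore has a positive answer with conditional probability at least $1/(2k)$. So the number of questions up to the first true triple is stochastically dominated by $1+2kE$, where $E$ is exponential with mean one.

At most $4k$ further questions follow, because for fixed $(i,\sigma)$ at most two scores lie in $(Y-2,Y]$. Since $\mathbb E\exp\big((1+2kE+4k)/(4k)\big)\le2e^{5/4}<7$, successive conditioning gives
$$\mathbb E\,e^{A/(4k)}\le7^t.\tag{9}$$

*A correct guess needs many questions.* The simulation is a finite binary decision tree with a guess at each leaf. Consider a leaf reached after $A$ questions, $j$ of them answered yes. These $j$ answers concern distinct coordinates and fix their labels. A correct guess also fixes the signs of the other $k-j$ coordinates. So the probability of reaching this leaf and guessing correctly is at most
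$$(2k)^{-j}2^{-(k-j)}=2^{-k}k^{-j}.$$
The numbers $k^{-j}(1+1/k)^{-A}$ sum to one over the leaves. Indeed, they are the leaf probabilities when each answer is independently yes with probability $1/(k+1)$. If $\mathbf 1$ denotes the indicator of a correct guess, it follows that
$$\mathbb E\big[\mathbf 1\,e^{-A/k}\big]\le\mathbb E\big[\mathbf 1\,(1+1/k)^{-A}\big]\le2^{-k}.\tag{10}$$

Hölder's inequality combines (9) and (10):
$$\mathbb E\,\mathbf 1=\mathbb E\Big[\big(\mathbf 1\,e^{-A/k}\big)^{1/5}\big(e^{A/(4k)}\big)^{4/5}\Big]\le2^{-k/5}7^{4t/5}\le2^{-k/5}5^t.\qquad∎$$

### Nested stages

The next lemma places $J$ independent stages in the same $k$ coordinates.

**Lemma 3.** *Let $k,J\ge1$, $\ell=32^{1-J}$ and $0\le\gamma\le1/(32k)$. There are a random function $F\in C^{p+1}(\mathbb R^k)$ and a random cube $B\subset[-2,2]^k$, taking finitely many values, with the following properties.*

1. *The function $F_0=F-\frac\gamma2\|\cdot\|_2^2$ is convex. Moreover, $\|\nabla F_0\|\le C$ and $\|\nabla^{r+1}F_0\|\le Ck^r\ell^{1-r}$ for $1\le r\le p$.*
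2. *The function $F$ has a minimizer in $B$, and $F-\min F>\ell^2/2$ outside $B$.*
3. *A method that makes $N$ calls to the local oracle of $F$ queries a point of $B$ with probability at most $80^N2^{-kJ/10}$.*

*Proof.* Take independent label vectors $\omega^1,\dots,\omega^J$ with sign vectors $s^1,\dots,s^J$. Put $\ell_j=32^{1-j}$, $z_1=0$ and $z_{j+1}=z_j+\ell_js^j$. Define
$$f_j(u)=\frac\gamma2\|u-z_j\|_2^2+\ell_j^2\left[\psi_{\omega^j}\Big(\frac{u-z_j}{\ell_j}\Big)-\frac12\right],\qquad v_j=\frac{f_{j+1}-f_j}{\ell_j^2}.$$
Fix a convex $\varphi\in C^\infty(\mathbb R)$ that equals $t_+$ for $|t|\ge1/8$. Then $0\le\varphi'\le1$ and $\varphi(t)\ge t_+$. Set
$$F=f_1+\sum_{j=1}^{J-1}\ell_j^2\,\varphi(v_j).\tag{11}$$
Let $d_j(u)=\|u-z_{j+1}\|_\infty/\ell_j$, $B_j=\{d_j<1\}$ and $B=B_J$.

*Local form of $F$.* Since $|d_{j+1}-32d_j|\le1$, we have $d_j<1/16$ on $B_{j+1}$. In particular, the cubes are nested and lie in $[-2,2]^k$. Write
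$$-v_j=\psi_{\omega^j}\big((u-z_j)/\ell_j\big)-\tfrac12+e_j.$$
The two quadratic terms contribute at most $\gamma k(d_j+\frac12)$ to $|e_j|$. By (8), the bracket in $f_{j+1}$ contributes at most $32^{-2}(d_{j+1}+\frac58)$. Hence $|e_j|\le(d_j+1)/16$, and (8) yields
$$v_j\le-\tfrac14\ \text{ outside }B_j,\qquad v_j\ge\tfrac14\ \text{ on }B_{j+1}.\tag{12}$$

Given $u$, let $j$ be the first index with $u\notin B_j$, and let $j=J$ if there is none. By (12), near $u$ the summands of (11) with indices at least $j$ vanish, and those with indices at most $j-2$ telescope. So in a neighborhood of $u$,
$$F=f_1\quad(j=1),\qquad F=f_{j-1}+\ell_{j-1}^2\,\varphi\Big(\frac{f_j-f_{j-1}}{\ell_{j-1}^2}\Big)\quad(j\ge2).\tag{13}$$

*Property 1.* The right side of (13) is a convex nondecreasing function of the pair $(f_{j-1},f_j)$. Subtracting $\frac\gamma2\|u\|_2^2$ from both arguments leaves them convex and subtracts the same quantity from the result. So $F_0$ is locally convex, hence convex.

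The quadratic terms in $v_j$ combine into an affine function whose gradient has $\ell_1$ norm $\gamma k/\ell_j\le1/\ell_j$. With (8), this gives $\|\nabla^iv_j\|\le Ck^{i-1}\ell_j^{-i}$ for $1\le i\le p+1$. By the chain rule,
$$\big\|\nabla^{r+1}\big(\ell_j^2\varphi(v_j)\big)\big\|\le Ck^r\ell_j^{1-r}\qquad(0\le r\le p).$$
The term of $f_j$ containing $\psi_{\omega^j}$ satisfies the same bound. The rest of $f_j-\frac\gamma2\|u\|_2^2$ is affine, with gradient of $\ell_1$ norm $\gamma\|z_j\|_1\le1$. Now use (13) and $\ell\le\ell_j\le1$.

*Property 2.* By (12) and (13), $F(u)\ge f_j(u)\ge f_J(u)$. So (8) gives $F\ge3\ell^2/8$ outside $B$. At the center $z_{J+1}$ of $B$ the whole sum (11) telescopes, and
$$F(z_{J+1})=f_J(z_{J+1})\le\ell^2/64-\ell^2/2.$$
These two estimates prove property 2.

*Property 3.* By fixing the random choices of the method, we may assume that it is deterministic. Continue it arbitrarily after $N$ calls. Let $t_j$ be the number of calls made before its first query in $B_j$, with $t_0=0$. Then $t_0\le t_1\le\dots\le t_J\le\infty$.

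By (12), near a point $u\notin B_j$ the sum (11) may be truncated before index $j$. So the germ of $F$ at $u$ is determined by $\omega^1,\dots,\omega^{j-1}$ and one germ of $\psi_{\omega^j}$. In particular, $t_j$ and the first query in $B_j$ are determined by $\omega^1,\dots,\omega^j$.

Condition on $\omega^1,\dots,\omega^{j-1}$, with $t_{j-1}<\infty$. On the event $t_j-t_{j-1}=t$, the $t$ calls that follow the first $t_{j-1}$ can be answered using $t$ germs of $\psi_{\omega^j}$. The next query $u$ lies in $B_j$, so $\operatorname{sign}(u-z_j)=s^j$. By Lemma 2, this event has conditional probability at most $2^{-k/5}5^t$. Therefore
$$\mathbb E\big[80^{-(t_j-t_{j-1})}\,\big|\,\omega^1,\dots,\omega^{j-1}\big]\le2^{-k/5}\sum_{t\ge0}16^{-t}\le2^{-k/10}.$$
Thus $\mathbb E\,80^{-t_J}\le2^{-kJ/10}$, and Markov's inequality bounds the probability of $t_J<N$. ∎

### The lower bound

*Proof of Theorem 1(b).* Let $k\le n$ be a power of two. We need a linear map $T:\mathbb R^n\to\mathbb R^k$ with two properties: $\|Tx\|_m\le\|x\|_q$, and every $u$ has a preimage of norm at most $k^{1/\bar q}\|u\|_\infty$.

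For $q\ge2$, take the first $k$ coordinates. For $q<2$, apply $k^{-1/q'}U$ to these coordinates, where $U$ is a $k\times k$ Hadamard matrix. Interpolation between $\|U\|_{1\to\infty}=1$ and $\|U\|_{2\to2}=\sqrt k$ gives $\|U\|_{q\to q'}\le k^{1/q'}$, which proves the first property. The preimage $x=k^{1/q'}U^{-1}u$ satisfies $\|x\|_q\le k^{1/q-1/2}\|x\|_2\le\sqrt k\,\|u\|_\infty$, which proves the second.

Take $F$ from Lemma 3 with $\gamma=0$, and put
$$f(x)=2\varepsilon\ell^{-2}F\big(2k^{1/\bar q}\,Tx/R\big).$$
This function is convex and has a minimizer of norm at most $R$. Its $\varepsilon$-solutions are mapped into $B$. For $0\le r\le p$,
$$\|\nabla^{r+1}f\|\le C\,32^{(p+2)(J-1)}\,\frac{\varepsilon k^{a_r}}{R^{r+1}},\qquad M_r\ge\frac{\varepsilon\kappa^{a_r}}{R^{r+1}}.$$
Since $a_r\ge1/\bar q$, there is a constant $\Gamma=\Gamma(p,q)\ge2$ such that $f\in\mathcal F$ whenever $\kappa/k\ge\Gamma^J$.

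If $\kappa<\Gamma$, then $\mathcal N\le1+\Gamma$, and the assertion is trivial for small $c$. Otherwise let $k$ be the largest power of two not exceeding $\min\{n,\kappa/\Gamma\}$, and let $J=\lfloor\log_\Gamma(\kappa/k)\rfloor\ge1$.

If $\kappa\le\Gamma n$, then $kJ\ge\kappa/(2\Gamma)$. If $\kappa>\Gamma n$, then $kJ\ge\frac n4\log_\Gamma(\kappa/n)$. In both cases $kJ\ge c\mathcal N$.

A germ of $f$ is determined by one germ of $F$. So by Lemma 3 the success probability, averaged over $f$, is at most $\exp(CN-c\mathcal N)$. Some realization of $f$ satisfies the same bound. ∎

## 6. Proof of Theorem 2

Write $\rho_\varepsilon=\sqrt{\varepsilon/\mu}$. The exponents of $\rho$ in $K(\rho)$ lie in $[0,1]$, so
$$tK(\rho)\le K(t\rho)\le K(\rho),\qquad0<t\le1.\tag{14}$$

### The upper bound

Say that a method is at *level* $\rho$ if it has queried a point $x$ with $f(x)-f_*\le\mu\rho^2/2$. Such a point satisfies $\|x-x_*\|\le\rho$. The following two moves use only this distance bound, so they also apply at the start, with $\rho=R$.

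*Move A, for $K(\rho)\le1/2$.* Let $r$ attain the minimum in $K(\rho)$. If $r=1$, take $x^+=x-\nabla f(x)/M_1$. If $r\ge2$, let $x^+$ minimize the Taylor polynomial of order $r$ at $x$ on the ball of radius $\rho$ about $x$. In both cases
$$f(x^+)-f_*\le\tfrac12L_r\rho^{r+1}\le\tfrac12\mu\rho^2K(\rho)^2.$$
For $r=1$, the first inequality follows by evaluating the upper quadratic model at $x_*$ and using strong convexity. For $r\ge2$, it follows from the remainder bound $M_r\rho^{r+1}/(r+1)!$. So two calls reach level $K(\rho)\rho$.

*Move B, for $K(\rho)>1/2$.* Here $M_1\le5L_1$. For $t\ge2$, apply Theorem 1(a) with center $x$, radius $\rho$ and accuracy $\mu\rho^2/(2t^2)$. Its parameter $\kappa$ is at most $\sqrt{10}\,tK(\rho)$. So level $\rho/t$ is reached in $C\big(1+n\ln(1+tK(\rho)/n)\big)$ calls.

If $K(R)\ge n$, let $\hat\rho$ be the least point of $[\rho_\varepsilon,R]$ with $K(\hat\rho)\ge n$, and begin with one move B to level $\hat\rho/2$. It costs at most
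$$C\big(1+n\ln(1+K(R)/n)+n\ln(R/\hat\rho)\big).$$
This is at most $C\mathcal N_\mu$, because $n\ln(R/\hat\rho)$ does not exceed the part of the integral in (5) over $[\hat\rho,R]$.

From then on, or from the start if $K(R)<n$, we have $K(\rho)<n$ as long as $\rho\ge\rho_\varepsilon$. While $\rho\ge\rho_\varepsilon$, use move A or move B with $t=2$, whichever applies. By (14), each move is paid for by the integral in (5) over the interval it crosses:

- Move B costs at most $CK(\rho)$, and the integral over $[\rho/2,\rho]$ is at least $\frac{\ln2}2K(\rho)$.
- Move A costs two calls. With $K=K(\rho)$, the integral over $[K\rho,\rho]$ is at least $\ln(1/K)/\ln(1+K^{-2})\ge1/3$.

Only the last move passes below $\rho_\varepsilon$, and it costs at most $C(1+\nu(R))\le C\mathcal N_\mu$. This proves the upper bound.

### The lower bound

Put $\theta(\rho)=\min\{1,K(\rho)\}$ and $\bar\nu=\min\{n,\sqrt{L_1/\mu}\}$. Let $\bar\rho$ be the least point of $[\rho_\varepsilon,R]$ at which $\nu=\bar\nu$, or $R$ if there is none. Define
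$$T_1=n\ln\Big(1+\frac{K(R)}n\Big),\qquad T_2=\bar\nu\ln\frac R{\bar\rho},\qquad T_3=\int_{\rho_\varepsilon}^R\frac{d\rho}{\rho\ln(2/\theta(\rho))}.$$

Considering $\nu\ge1$ and $\nu<1$ separately, we find
$$\frac1{\ln(1+1/\nu)}\le2\nu+\frac2{\ln(2/\theta)}.$$
On $[\rho_\varepsilon,\bar\rho)$ the value of $\nu$ is determined by the indices $r\ge2$, so there $\nu(\rho)\le\nu(\bar\rho)(\rho/\bar\rho)^{2/7}$. Hence
$$\int_{\rho_\varepsilon}^R\nu(\rho)\,\frac{d\rho}\rho\le T_2+\frac72\nu(R)\le T_2+CT_1.$$
It follows that $\mathcal N_\mu\le C(1+T_1+T_2+T_3)$. It is therefore enough to give, for each $i$, a function in $\mathcal F_\mu$ on which the method succeeds with probability at most $\exp(CN-cT_i)$.

*The term $T_1$.* Let $g$ belong to the convex class with constants $L_1,\dots,L_p$ and radius $R$. Put $f=g+\frac\mu2\|\cdot\|^2$. The norm of its minimizer is at most that of any minimizer of $g$, so $f\in\mathcal F_\mu$. Every $\varepsilon$-solution for $f$ is a $2\mu R^2$-solution for $g$. At this accuracy the convex class has $\kappa\ge K(R)/\sqrt2$, and Theorem 1(b) applies.

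*The term $T_2$.* We may assume that $\bar\rho<R$. Let $J=1+\lfloor\log_{32}(R/\bar\rho)\rfloor$ and $\rho=32^{1-J}R\ge\bar\rho$. For $k\le n$, take $F$ from Lemma 3 with $\gamma=1/(32k)$, and put
$$f(x)=8\mu R^2\,F\Big(\frac{2\sqrt k}R(x_1,\dots,x_k)\Big)+\frac\mu2\sum_{i>k}x_i^2.$$
Then $f-\frac\mu2\|\cdot\|^2$ is convex, and for $1\le r\le p$ its derivative of order $r+1$ has norm at most $C\mu k^{(3r+1)/2}\rho^{1-r}$. This is at most $L_r$ if $k\le c_0K(\rho)$, for a suitable constant $c_0\le1$. The minimizer has norm at most $R$. At points not mapped into $B$, the error exceeds $4\mu\rho^2>\varepsilon$.

If $c_0\bar\nu\ge1$, take $k=\lfloor c_0\bar\nu\rfloor$. Then $f\in\mathcal F_\mu$ and $kJ\ge cT_2$, so Lemma 3 gives the required bound. If $c_0\bar\nu<1$, then
$$\nu\le\frac{\theta}{c_0}\le\frac1{c_0\ln(2/\theta)}.$$
In that case $T_2\le T_3/c_0$, and the next construction suffices.

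*The term $T_3$.* If $R<2\rho_\varepsilon$, then $T_3\le1$ and there is nothing to prove. Otherwise put
$$\rho_1=R,\qquad\rho_{j+1}=c_1\theta(\rho_j)^{2p}\rho_j,$$
where $c_1\le1/4$ is a small constant. Let $J\ge0$ be the largest integer with $\rho_{J+1}\ge2\rho_\varepsilon$. Since $\theta$ is nondecreasing, each interval $[\rho_{j+1},\rho_j]$ contributes at most $C$ to $T_3$. Also $\rho_{J+3}<\rho_\varepsilon$. Thus $T_3\le C(J+2)$.

Take independent uniform signs $s_1,\dots,s_J$. Put $z_1=0$, $z_{j+1}=z_j+s_j\rho_{j+1}$ and $I_j=(z_j-\rho_j,z_j+\rho_j)$. Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(t)=t$ for $|t|\le1/2$ and $\chi(t)=0$ for $|t|\ge3/4$. With $\mu'=\mu+\frac12\min\{\mu,L_1\}$, define
$$f(x)=\frac{\mu'}2\|x\|^2-\mu'\sum_{j=1}^Js_j\rho_j\rho_{j+1}\,\chi\Big(\frac{x_1-z_j}{\rho_j}\Big).$$

As a function of $x_1$, summand $j$ is supported inside $I_j$ and is affine on $I_{j+1}\subset I_j$. So at any point at most one summand has a nonzero derivative of order two or more. Its contribution to $\|\nabla^{r+1}f\|$ is at most
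$$Cc_1\mu\,\theta(\rho_j)^{2p}\rho_j^{1-r}.$$
For small $c_1$, this is at most $L_r$ when $2\le r\le p$, and at most $\mu'-\mu$ when $r=1$. Hence $f$ is $\mu$-strongly convex and satisfies (2).

For $x_1\in I_{J+1}$ we have $\partial f/\partial x_1=\mu'(x_1-z_{J+1})$. So the minimizer is $(z_{J+1},0,\dots,0)$. Its norm is less than $R$, and $f\in\mathcal F_\mu$. If $x_1\notin I_{J+1}$, the error is at least $\mu\rho_{J+1}^2/2>\varepsilon$.

Fix the random choices of the method, and let $t_j$ be the number of calls before its first query with $x_1\in I_j$. These calls do not depend on $s_j,\dots,s_J$. So $t_j$ and that first query are determined by $s_1,\dots,s_{j-1}$.

The two possible positions of $I_{j+1}$ are disjoint. Therefore, given $s_1,\dots,s_{j-1}$ with $t_j<\infty$, we have $t_{j+1}\ge t_j+1$ with probability at least $1/2$. It follows that $\mathbb E\,2^{-t_{J+1}}\le(3/4)^J$. The average success probability is then at most
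$$2^N(3/4)^J\le\exp(CN-cT_3),$$
and some choice of signs satisfies the same bound. This completes the proof. ∎
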